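# Species Accumulation Curves with Bernstein Derivative Ratios: A Characterization and a Criterion for Infinite Divisibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected species accumulation curve $\psi$ of a mixed Poisson partition process has derivative ratios $\xi_j=-\psi^{(j)}/\psi^{(j+1)}$. We determine when all of them are Bernstein functions. This happens exactly when the species intensity is a point mass or has a density $f$ with $f'(\lambda)/f(\lambda)=\Psi(1/\lambda)$, where $\Psi$ is the Laplace exponent of a possibly killed Lévy process without negative jumps. Every probability density of this form is shown to be self-decomposable. The class strictly contains Bondesson's hyperbolically completely monotone densities, and some of its members lie outside the generalized gamma convolutions and do not even have a completely monotone Lévy density. The proof is a maximum principle. It gives infinite divisibility also when $1/\lambda$ is replaced by $\lambda^{-p}$ for any $p\ge1$. Thorin's theorem on the lognormal law is a case of $p=1$, and Steutel's theorem on log-convex densities is the limit $p\to\infty$.

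**MSC:** Primary 60E07; secondary 62P10, 26A48.

**Keywords:** Bernstein function, Derivative ratio, Hyperbolic complete monotonicity, Self-decomposability, Species richness.

## 1. Introduction

A forecast of species richness rests on an assumption about how the discovery of new species slows down. Li and Li [12] express such assumptions through derivative ratios. In their mixed Poisson partition process (MPPP), the expected species accumulation curve $\psi$ determines the whole model, and its $j$th derivative ratio is $\xi_j=-\psi^{(j)}/\psi^{(j+1)}$. The first two ratios are the curves estimated in their D1/D2 and D2/D3 plots.

Two of their results lead to our question. First, the families $\mathrm{LDR}_j$ on which $\xi_j$ is linear satisfy $\mathrm{LDR}_1\subsetneq\mathrm{LDR}_2=\mathrm{LDR}_3=\cdots$. Second, any Bernstein function $\xi$ with $\xi(0)>0$ or $\xi'(0)>1$ is the first derivative ratio of an MPPP. What becomes of the hierarchy when "linear" is replaced by "Bernstein"? In particular, **for which communities is every derivative ratio a Bernstein function?**

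The question is tied to infinite divisibility. If $\xi_j$ is a Bernstein function, then the rate of a species seen $j$ times has an infinitely divisible conditional law. A description of the communities must therefore supply a condition on a density that guarantees infinite divisibility.

Few such conditions are known. Log-convex densities are infinitely divisible (Steutel [14]), as are scale mixtures of gamma laws of shape 2 (Kristiansen [10]). Following Thorin's proof for the lognormal law [16], Bondesson [3, 4] showed that every hyperbolically completely monotone (HCM) density is a generalized gamma convolution (GGC). Later work adds mixture and closure properties of the GGC class [2, 9]. Bosch and Simon [5] treated the negative powers of gamma variables that the HCM theory misses. Of these results, Bondesson's is closest to ours. It implies that all derivative ratios are Bernstein functions when the species intensity is HCM. We show that the exact class is larger, and identify it.

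Section 2 fixes notation. Section 3 answers the question. Section 4 states the criterion for infinite divisibility on which the answer rests. Examples are in Section 5 and a discussion in Section 6. The appendices contain the proofs.

## 2. Derivative Ratios and Laplace Exponents

An MPPP is specified by a nonzero measure $\nu$ on $[0,\infty)$, the species intensity, with
$$\int\min\{1,\lambda^{-1}\}\,\nu(d\lambda)<\infty.\tag{2.1}$$
Mass at $0$ represents zero-rate species. Unless stated otherwise, we assume $\nu(\{0\})=0$. We have $\psi(t)=\int\lambda^{-1}(1-e^{-\lambda t})\,\nu(d\lambda)$. For $j\ge1$ and $t>0$ put
$$F_j(t)=(-1)^{j-1}\psi^{(j)}(t)=\int\lambda^{j-1}e^{-\lambda t}\nu(d\lambda),\qquad \xi_j=\frac{F_j}{F_{j+1}}.\tag{2.2}$$
The expected number of species seen exactly $j$ times by time $t$ is $t^jF_j(t)/j!$. The rate of such a species has law proportional to $\lambda^{j-1}e^{-\lambda t}\nu(d\lambda)$, and the mean of this law is $1/\xi_j(t)$.

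A function $g$ on $(0,\infty)$ is *completely monotone* (CM) if $(-1)^ng^{(n)}\ge0$ for all $n\ge0$. A *Bernstein function* is a nonnegative function with CM derivative. We use the following standard facts [13, 15].

- Both classes are closed under pointwise limits and under mixtures with finite values.
- Products of CM functions are CM, and compositions of Bernstein functions are Bernstein functions. The reciprocal of a nonzero Bernstein function is CM.
- Bernstein functions are those of the form $a+bs+\int(1-e^{-us})\,m(du)$ with $a,b,m\ge0$. They grow at most linearly.
- A law on $[0,\infty)$ with Laplace transform $L$ is infinitely divisible if and only if $-L'/L$ is CM. It is self-decomposable if and only if $-L'(t)/L(t)=a+\int_0^\infty e^{-tx}k(x)\,dx$ with $a\ge0$ and $k$ nonnegative and nonincreasing.

**Definition: (Laplace exponent)** The class $\mathcal E$ consists of the real functions $\Psi$ on $(0,\infty)$ such that $\Psi''$ is CM and $\Psi(0+)\le0$.

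By Bernstein's theorem, these are the functions
$$\Psi(s)=-q+ds+\sigma s^2+\int_0^\infty\big(e^{-sx}-1+sx\mathbf 1\{x\le1\}\big)\,\Pi(dx),\tag{2.3}$$
with $q,\sigma\ge0$, $d\in\mathbb R$ and $\int\min\{1,x^2\}\,\Pi(dx)<\infty$. They are the Laplace exponents of Lévy processes with jump measure $\Pi$ on $(0,\infty)$, killed at rate $q$. The class $\mathcal E$ is a convex cone containing $\pm s$ and the negative of every Bernstein function. For $\Psi\in\mathcal E$, the ratio $\Psi(s)/s$ is nondecreasing and $|\Psi(s)|\le C(1+s^2)$.

## 3. Bernstein Derivative Ratio Family

**Definition: (Bernstein Derivative Ratio Family)** An MPPP without zero-rate species belongs to $\mathrm{BDR}_j$ if $\xi_j$ is a Bernstein function. We write $\mathrm{BDR}_\infty=\bigcap_{j\ge1}\mathrm{BDR}_j$.

The linear families increase with $j$ and stabilize at $j=2$. The Bernstein families decrease and never stabilize.

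**Proposition 1:** *$\mathrm{BDR}_1\supsetneq\mathrm{BDR}_2\supsetneq\mathrm{BDR}_3\supsetneq\cdots$.*

The proof is in Appendix A. It also shows that the rational family $\mathrm{RDR}_1$ of [12], which lies in $\mathrm{BDR}_1$, meets $\mathrm{BDR}_2$ only in linear models.

Our main result describes the intersection.

**Proposition 2:** *For an MPPP without zero-rate species, the following are equivalent.*

**a.** *Every $\xi_j$ is a Bernstein function.*

**b.** *Infinitely many $\xi_j$ are Bernstein functions.*

**c.** *Either $\nu$ is a point mass, or $\nu$ has a positive $C^1$ density $f$ on $(0,\infty)$ such that*
$$\frac{f'(\lambda)}{f(\lambda)}=\Psi\Big(\frac1\lambda\Big)\qquad\text{for some }\Psi\in\mathcal E.\tag{3.1}$$

Appendix C proves this, using Proposition 3 below.

Zero-rate species are easy to restore, because they change only $F_1$. If $\nu(\{0\})>0$, then $\int_1^\infty dt/\xi_1(t)=\log\{F_1(1)/\nu(\{0\})\}$ is finite, so $\xi_1$ is not a Bernstein function. The ratios $\xi_2,\xi_3,\ldots$ are all Bernstein functions exactly when the restriction of $\nu$ to $(0,\infty)$ satisfies (c).

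Under (3.1), the expected richness $\int\lambda^{-1}f(\lambda)\,d\lambda$ is finite if and only if $\Psi$ takes a positive value. Indeed, if $\Psi\le0$, then $f$ is nonincreasing and the integral diverges at $0$. Otherwise $\lambda f'/f=\lambda\Psi(1/\lambda)$ exceeds some $c>0$ near $0$, so $f=O(\lambda^c)$ there.

## 4. Infinite Divisibility of Rate Distributions

Let $R\in\mathcal E$ be positive on $(0,\infty)$ with $\int_1^\infty ds/R(s)<\infty$. Define $v$ by
$$\int_{v(\lambda)}^\infty\frac{ds}{R(s)}=\lambda,\qquad\lambda>0.\tag{4.1}$$
Since $R(s)\le R(1)s$ for $s\le1$, the function $v$ is a decreasing bijection of $(0,\infty)$, and $v'=-R(v)$. The choice $R(s)=ps^{1+1/p}$ with $p\ge1$ gives $v(\lambda)=\lambda^{-p}$.

Given a function $f>0$, write $E_t$ for expectation with respect to the density proportional to $e^{-t\lambda}f(\lambda)$.

**Proposition 3:** *Let $f$ be positive and $C^1$ on $(0,\infty)$ and integrable near $0$. Suppose that*
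$$f'(\lambda)/f(\lambda)=\Psi(v(\lambda))\qquad\text{for some }\Psi\in\mathcal E.\tag{4.2}$$
*Then $E_t$ is defined for every $t>0$, and the following hold.*

**a.** *For each $u>0$, $E_t[e^{-uv(\lambda)}]$ is CM in $t$.*

**b.** *For each Bernstein function $\varphi$, $E_t[\varphi(v(\lambda))]$ is a Bernstein function of $t$, provided it is finite for all $t>0$.*

**c.** *$E_t[\lambda]$ is CM in $t$. In particular, if $f$ is a probability density, it is infinitely divisible.*

The proof, in Appendix B, uses an integration by parts and a maximum principle. Its starting point is an eigenfunction identity of Duhalde, Foucart and Ma [8, Lemma 5 and Corollary 6]. When $-\Psi$ is a Bernstein function vanishing at $0$, they identify the function in (a) as the Laplace transform of a hitting time of a branching process with immigration. In that case $f$ is log-convex, so its infinite divisibility is already known. The new steps are to allow every $\Psi\in\mathcal E$ and to integrate over the starting point $u$, which recovers $f$ itself. Hitting times were used earlier for the generalized inverse Gaussian laws in [1].

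Three known theorems on infinite divisibility follow from Proposition 3.

1. *The lognormal law* [16]. Take $v=1/\lambda$. Then $\Psi(s)=as\log s+bs$ with $a>0$, and $\Psi''(s)=a/s$ is CM.
2. *Negative powers of gamma variables* [4, 5]. Let $f\propto\lambda^{-a-1}\exp(-\lambda^{-p})$ with $a>0$. For $p\le1$, take $v=1/\lambda$ and $\Psi(s)=ps^{1+p}-(a+1)s$. For $p\ge1$, take $v=\lambda^{-p}$ and $\Psi(s)=ps^{1+1/p}-(a+1)s^{1/p}$.
3. *Log-convex densities* [14]. Take $v=\lambda^{-p}$ and $\Psi(s)=-q-\sum_{i=1}^na_i(1-e^{-c_i^ps})$ with $q,a_i,c_i>0$. As $p\to\infty$, $\Psi(v(\lambda))$ converges boundedly and almost everywhere to $-q-\sum_ia_i\mathbf 1\{\lambda<c_i\}$. The limiting piecewise exponential laws are weakly dense among laws with a log-convex density on $(0,\infty)$.

For the class in Proposition 2 we obtain more.

**Proposition 4:** *Let $X$ have a probability density satisfying (3.1).*

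**a.** *$X$ is self-decomposable.*

**b.** *For every $r\ge1$, the density of $X^r$ satisfies (3.1).*

The proof is in Appendix D. Condition (3.1) is also preserved by products and positive powers of $f$, and by multiplication by $\lambda^\gamma e^{-a\lambda-b/\lambda}$ with $\gamma\in\mathbb R$ and $a,b\ge0$. In a $\mathrm{BDR}_\infty$ community, therefore, the rate of a species seen $j$ times by time $t$ is self-decomposable for every $j\ge1$ and $t>0$.

## 5. Examples

Table 1 lists intensities $f(\lambda)=C\lambda^{\beta-1}g(\lambda)$ that satisfy (3.1). Here $a$ and $b$ are positive, and the parameters are subject to (2.1).

**Table 1.** Models in $\mathrm{BDR}_\infty$

| Model | $g(\lambda)$ | $\Psi(s)-(\beta-1)s$ | $\Pi(dx)$ |
|---|---|---|---|
| Gamma ($\mathrm{LDR}_1$) | $e^{-a\lambda}$ | $-a$ | $0$ |
| Generalized inverse Gaussian | $e^{-a\lambda-b/\lambda}$ | $-a+bs^2$ | $0$ |
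| Lognormal [6] | $e^{-a(\log\lambda)^2/2}$ | $as\log s$ | $ax^{-2}dx$ |
| Generalized gamma, $0<\lvert\gamma\rvert<1$ | $e^{-a\lambda^\gamma}$ | $-a\gamma s^{1-\gamma}$ | $\propto x^{\gamma-2}dx$ |
| Beta prime | $(1+\lambda)^{-b}$ | $-\frac{bs}{1+s}$ | $be^{-x}dx$ |
| Tilted beta prime, $b\ge2a$ | $(1+\lambda)^{-b}e^{-a/(1+\lambda)}$ | $-\frac{bs}{1+s}+\frac{as^2}{(1+s)^2}$ | $(b-2a+ax)e^{-x}dx$ |
| Unit jumps | $\exp\{-a\int_0^\lambda(1-e^{-1/y})\,dy\}$ | $a(e^{-s}-1)$ | $a\delta_1$ |

The first five rows are HCM. In general, Bondesson's canonical form [4, Chapter 5] of an HCM density is
$$C\lambda^{\beta-1}\exp\Big\{-a_1\lambda-\frac{a_2}\lambda+\int\log\frac{y+1}{y+\lambda}\,M_1(dy)+\int\log\frac{y+1}{y+1/\lambda}\,M_2(dy)\Big\},$$
where $a_i\ge0$ and the $M_i$ are measures on $[1,\infty)$ that integrate $1/y$. Differentiation gives (3.1) with
$$\Psi(s)=-a_1+(\beta-1)s+a_2s^2-\int\frac{s\,M_1(dy)}{1+ys}+\int\frac{s^2M_2(dy)}{y+s}.$$
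The jump measure has the CM density $\int y^{-2}e^{-x/y}M_1(dy)+\int y^2e^{-xy}M_2(dy)$. Thus HCM densities use only completely monotone jumps, while Proposition 4 allows any jump measure. The last two rows of Table 1 are not HCM. The last row also escapes the other classical criteria.

**Proposition 5:** *For $a>\beta>0$, let $f$ be the probability density in the last row of Table 1. It is self-decomposable, and the following hold.*

**a.** *It is not a GGC.*

**b.** *If $\beta>2$, it is neither log-convex nor a scale mixture of gamma laws of shape 2.*

**c.** *If $\beta=N+1$ and $a=2N$ with $N$ sufficiently large, its Lévy density is not CM.*

The proof is in Appendix E.

All models in Table 1 obey a two-sided bound on richness. Let $e_j$ be the expected number of species seen $j$ times by time $t_0$, and put $c=\xi_1'(t_0)=3e_1e_3/(2e_2^2)-1$. For $t\ge t_0$, the increasing concave function $\xi_1$ lies between its value and its tangent at $t_0$. Since $e_0=\int_{t_0}^\infty F_1(t)\,dt$ and $F_1'/F_1=-1/\xi_1$, we obtain, when $c<1$,
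$$\frac{e_1^2}{2e_2}\le e_0\le\frac{e_1^2}{2(1-c)e_2}.$$
The left side is Chao's bound [7]. The right side is the population version of the extrapolation estimator in [12], which is thus an upper bound throughout $\mathrm{BDR}_1$.

## 6. Discussion

Apart from point masses, the family $\mathrm{BDR}_\infty$ is parametrized by a Lévy process and a scale constant. Killed linear motion gives the linear model of Li and Li, and completely monotone jumps cover the HCM intensities. Other jump measures give densities beyond the HCM theory.

Our results do not supersede all the earlier ones. For HCM densities, Bondesson's conclusion that the law is a GGC is stronger than self-decomposability. For $p>1$, Bosch and Simon prove self-decomposability of the gamma powers in Section 4, whereas Proposition 3 gives only infinite divisibility. We do not recover Kristiansen's theorem.

Two questions remain open here. One is to describe $\mathrm{BDR}_j$ for a fixed $j$ in terms of $\nu$. The other is to describe the intensities for which every $1/\xi_j$ is merely CM, that is, for which all the conditional rate distributions are infinitely divisible.

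## Appendix A: Proof of Proposition 1

Suppose that $\xi=\xi_{j+1}$ is a Bernstein function. Let $y(r,t)$ solve $\partial_ry=\xi(y)$ with $y(0,t)=t>0$. The solution exists for all $r\ge0$ because $\xi$ grows at most linearly, and $y(r,t)\ge t+r\xi(t)\to\infty$.

By convergence of Euler's method, $y(r,\cdot)$ is the pointwise limit of the $n$-fold compositions of $t\mapsto t+(r/n)\xi(t)$. It is therefore a Bernstein function.

Since $F_{j+1}'/F_{j+1}=-1/\xi$, we have $F_{j+1}(y(r,t))=e^{-r}F_{j+1}(t)$. Also $F_j(\infty)=0$, because $\nu(\{0\})=0$. Hence
$$\xi_j(t)=\frac1{F_{j+1}(t)}\int_t^\infty F_{j+1}(y)\,dy=\int_0^\infty e^{-r}\xi(y(r,t))\,dr.$$
This is a finite mixture of Bernstein functions, so $\mathrm{BDR}_{j+1}\subseteq\mathrm{BDR}_j$.

For strictness, consider a real rational function that is $O(t)$ at infinity and whose only poles are a simple nonreal conjugate pair. Its second derivative is the Laplace transform of $Cx^2e^{-\alpha x}\cos(\omega x+\theta)$ with $C\omega\ne0$. This changes sign, so the rational function is not a Bernstein function.

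Now take $\nu(d\lambda)=\lambda^{1-j}e^{-\lambda}\mathbf 1\{\lambda>1\}\,d\lambda$. With $z=t+1$ we have $F_j=e^{-z}/z$, and
$$\xi_j=\frac z{z+1},\qquad \xi_{j+1}=\frac{z(z+1)}{z^2+2z+2}.$$
The first is a Bernstein function of $t$ and the second is not. $\square$

In $\mathrm{RDR}_1$, we have $1/\xi_1=A(t)=c_1/(t+b_1)+c_2/(t+b_2)$ with $b_1<b_2$, $c_1>0$ and $c_2\ge0$. Suppose $c_2>0$. After clearing denominators, $\xi_2=A/(A^2-A')$ is a cubic with real zeros divided by a quadratic that is positive on $\mathbb R$. By the same test, $\xi_2$ is not a Bernstein function.

## Appendix B: Proof of Proposition 3

As $\lambda\to\infty$, we have $f'/f\to\Psi(0+)\le0$. Hence
$$G(t,u)=\int_0^\infty e^{-t\lambda-uv(\lambda)}f(\lambda)\,d\lambda$$
is finite for $t>0$ and $u\ge0$. By dominated convergence, every $t$-derivative of $G$ is continuous in $u\in[0,\infty)$, smooth in $u>0$, and tends to $0$ as $u\to\infty$. Put $h(t,u)=G(t,u)/G(t,0)=E_t[e^{-uv}]$.

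*The operator.* For a bounded $C^2$ function $g$ on $(0,\infty)$, with the notation of (2.3), define
$$\mathcal L_\Psi g(u)=-qg(u)-d\,g'(u)+\sigma g''(u)+\int\big(g(u+x)-g(u)-xg'(u)\mathbf 1\{x\le1\}\big)\,\Pi(dx).$$
Then $\mathcal L_\Psi e^{-us}=\Psi(s)e^{-us}$. Let $\mathcal A=u\mathcal L_R+\mathcal L_\Psi$.

If $g$ attains a negative global minimum at $u_0>0$, then $g'(u_0)=0$ and every remaining term is nonnegative. Thus
$$\mathcal Ag(u_0)\ge0.\tag{B.1}$$

*The equation.* By (4.2) and $v'=-R(v)$,
$$\frac d{d\lambda}\big[e^{-t\lambda-uv}f\big]=\big(uR(v)+\Psi(v)-t\big)e^{-t\lambda-uv}f.\tag{B.2}$$
For $u>0$ the right side is integrable, because $(1+v^2)e^{-uv}$ is bounded. So the bracket has finite limits at both ends of $(0,\infty)$.

The limit at infinity is $0$, since the bracket is integrable. At $0$, the bracket equals $e^{-uv/2}$ times the bracket for $u/2$. The first factor tends to $0$ and the second has a finite limit, so this limit is $0$ as well.

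Next,
$$|e^{-sx}-1+sx\mathbf 1\{x\le1\}|\le(1+s^2)\min\{1,x^2\}.$$
By Fubini's theorem, $\mathcal A$ therefore acts on $G$ and on each of its $t$-derivatives by inserting the factor $uR(v)+\Psi(v)$ under the integral. In particular, it commutes with these derivatives. Integrating (B.2) gives $\mathcal AG=tG$, and so $\mathcal Ah=th$. For $h_n=(-\partial_t)^nh$, Leibniz's rule yields
$$\mathcal Ah_n=th_n-nh_{n-1},\qquad n\ge1,\ u>0.\tag{B.3}$$

*Part (a).* Clearly $h_0>0$. Suppose that $h_{n-1}\ge0$, and fix $t$. We have $h_n(t,0)=0$ because $h(t,0)\equiv1$, and $h_n(t,u)\to0$ as $u\to\infty$. If $h_n(t,\cdot)$ took a negative value, it would attain a negative global minimum at some $u_0>0$. At that point (B.3) gives $\mathcal Ah_n<0$, contradicting (B.1). So $h_n\ge0$ for every $n$.

*Part (b).* By (a) and $h\le1$, the function $E_t[1-e^{-uv}]$ is a Bernstein function of $t$. Every Bernstein function $\varphi(s)$ is a mixture of the functions $1$, $s$ and $1-e^{-us}$. Moreover, $s$ is the increasing limit of $(1-e^{-us})/u$ as $u\downarrow0$. The claim follows by Tonelli's theorem and monotone convergence.

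*Part (c).* Since $R>0$ and $R(0+)\le0$, we have $R(0+)=0$. By convexity $R'>0$, so $R'$ is a Bernstein function. So is $R(s)/s=\int_0^1R'(\theta s)\,d\theta$. Therefore $1/R(s)=s^{-1}\cdot s/R(s)$ is CM, say $1/R(s)=\int e^{-us}W(du)$.

The integral in (4.1) is finite, so $W(\{0\})=0$, and (4.1) reads
$$\lambda=\int e^{-uv(\lambda)}\,\frac{W(du)}u.$$
Taking expectations gives
$$-\partial_t\log G(t,0)=E_t[\lambda]=\int h(t,u)\,\frac{W(du)}u.$$
This is finite, and it is CM by (a). $\square$

## Appendix C: Proof of Proposition 2

Statements (a) and (b) are equivalent by Proposition 1.

*(c) implies (a).* For a point mass, every $\xi_j$ is constant. Otherwise, $\lambda^jf(\lambda)$ is integrable near $0$ and satisfies (3.1) with exponent $\Psi(s)+js$. For this function, $E_t[1/\lambda]=F_j(t)/F_{j+1}(t)=\xi_j(t)$. Apply Proposition 3(b) with $v=1/\lambda$ and $\varphi(s)=s$.

The converse needs a compactness property of $\mathcal E$.

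**Lemma C:** *A sequence in $\mathcal E$ that is uniformly bounded on some nondegenerate interval has a subsequence converging locally uniformly on $(0,\infty)$ to a member of $\mathcal E$.*

*Proof.* By convexity, the derivatives $\Psi_n'$ are uniformly bounded on a smaller interval $[a,b]$. Since $\Psi_n''$ is nonnegative and nonincreasing, it is bounded on $[b,\infty)$ by $(\Psi_n'(b)-\Psi_n'(a))/(b-a)$. On $(0,b]$, the function $\Psi_n$ lies between its tangent at $b$ and $\max\{0,\Psi_n(b)\}$. So the sequence is locally bounded on $(0,\infty)$, and by the first argument so are its first two derivatives.

Each $\Psi_n''$ extends analytically to $\operatorname{Re}s>0$, with $|\Psi_n''(s)|\le\Psi_n''(\operatorname{Re}s)$. By Montel's theorem, a subsequence of $\Psi_n$ converges locally uniformly, with all derivatives, to some $\Psi$ with $\Psi''$ CM. The inequality $\Psi_n(s)\le s\Psi_n(1)$ for $s\le1$ passes to the limit and gives $\Psi(0+)\le0$. $\square$

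*(a) implies (c).* Suppose that $\nu$ is not a point mass. We recover $\nu$ by Post's inversion formula, a device also used for a characterization problem in [11].

*Step 1: inversion.* Put
$$f_j(x)=\frac1{j!}\Big(\frac jx\Big)^{j+1}F_{j+1}\Big(\frac jx\Big).$$
Let $Z_j$ be a gamma variable with shape $j$ and unit scale. Let $\phi$ be continuous with compact support in $(0,b]$. A change of variables gives
$$\int\phi(x)f_j(x)\,dx=\int E\,\phi(j\lambda/Z_j)\,\nu(d\lambda).$$
The integrand on the right tends to $\phi(\lambda)$. By Markov's inequality it is bounded by $\|\phi\|_\infty\min\{1,b/\lambda\}$. So (2.1) shows that $f_j(x)\,dx\to\nu$ vaguely on $(0,\infty)$.

*Step 2: the logarithmic derivative.* Define
$$\eta_j(s)=\frac{j+1}j\,\xi_{j+1}(js),\qquad\Psi_j(s)=(j+1)\big(s-\eta_j(s)\big).$$
By (a), $\eta_j$ is a Bernstein function, so $\Psi_j\in\mathcal E$. With $s=1/x$, differentiation gives
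$$\frac{xf_j'(x)}{f_j(x)}=B_j(s),\qquad B_j(s)=(j+1)\Big(\frac s{\eta_j(s)}-1\Big)=\frac{\Psi_j(s)}{\eta_j(s)}.\tag{C.1}$$
The ratio $s/\eta_j(s)$ is nondecreasing. Hence $m_j(y)=\log\{e^yf_j(e^y)\}$ is concave, since $m_j'(y)=1+B_j(e^{-y})$.

*Step 3: a bound on one interval.* The measures $e^{m_j(y)}dy$ converge vaguely to the image of $\nu$ under the logarithm. Choose disjoint compact intervals around two points of the support of this image, and let $J$ be the closed interval between them.

For large $j$, both intervals have mass bounded away from $0$. So each contains a point where $m_j\ge-C$, with $C$ independent of $j$. By concavity, $m_j\ge-C$ on $J$.

If $m_j(y_0)=M$ for some $y_0\in J$, concavity gives $m_j\ge(M-C)/2$ on the interval $(y_0+J)/2\subseteq J$. The masses of $J$ are bounded, so $M$ is bounded above. Thus $m_j$ is uniformly bounded on $J$, and $m_j'$ is uniformly bounded on the middle half of $J$.

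It follows that $B_j$ is uniformly bounded on a fixed compact interval of values of $s$. On that interval, (C.1) gives $\eta_j(s)=s/\{1+B_j(s)/(j+1)\}\to s$ uniformly. So $\Psi_j=B_j\eta_j$ is uniformly bounded there.

*Step 4: the limit.* By Lemma C, along a subsequence, $\Psi_j\to\Psi\in\mathcal E$ locally uniformly on $(0,\infty)$. Then $\eta_j(s)=s-\Psi_j(s)/(j+1)\to s$ locally uniformly, and (C.1) gives
$$f_j'(x)/f_j(x)\to\Psi(1/x)$$
locally uniformly. By Step 3, $\log f_j$ is bounded at one point. A further subsequence of $f_j$ therefore converges locally uniformly to a positive solution $f$ of (3.1). By Step 1, $\nu(d\lambda)=f(\lambda)\,d\lambda$. $\square$

## Appendix D: Proof of Proposition 4

*Part (a).* First let $f$ be any positive solution of (3.1) that is integrable near $0$, and suppose that $q=0$. Put $B(s)=\Psi(s)/s$. Its derivative $B'(s)=\int_0^1\theta\,\Psi''(\theta s)\,d\theta$ is CM, and
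$$\frac d{d\lambda}\big[\lambda e^{-t\lambda}f\big]=\big(1+B(1/\lambda)-t\lambda\big)e^{-t\lambda}f.$$
For $\lambda\ge1$ we have $|B(1/\lambda)|\le C\lambda$. For $\lambda\le1$ we have $B(1/\lambda)\ge B(1)$. Since $f$ is integrable near $0$, there are $\delta_n\downarrow0$ with $\delta_nf(\delta_n)\to0$. Integrate over $(\delta_n,\infty)$ and use monotone convergence. This shows that $B(1/\lambda)$ is $E_t$-integrable and that
$$tE_t[\lambda]=1+E_t[B(1/\lambda)].\tag{D.1}$$

For $\epsilon>0$, the function $B(s+\epsilon)-B(\epsilon)$ is a Bernstein function of $s$. It has finite expectation at $s=1/\lambda$, because $B(s+\epsilon)\le B(s)+\epsilon B'(1)$ for $s\ge1$. By Proposition 3(b), $1+E_t[B(1/\lambda+\epsilon)]$ has a CM derivative in $t$. It is positive by (D.1), so it is a Bernstein function.

Letting $\epsilon\downarrow0$ shows that $tE_t[\lambda]$ is a Bernstein function, say $a+bt+\int(1-e^{-tx})\,m(dx)$. Hence
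$$E_t[\lambda]=b+\int_0^\infty e^{-tx}k(x)\,dx,\qquad k(x)=a+m((x,\infty)),$$
and $k$ is nonincreasing.

If $q>0$, apply this to $e^{q\lambda}f(\lambda)$ and replace $t$ by $t+q$. Then $k(x)$ becomes $e^{-qx}k(x)$, which is still nonincreasing. This proves self-decomposability.

*Part (b).* Let $\alpha=1/r<1$. At $\lambda=1/s$, the density of $X^r$ has logarithmic derivative
$$(\alpha-1)s+\alpha s^{1-\alpha}\Psi(s^\alpha).$$
Lemma C implies that $\mathcal E$ is closed under pointwise limits. By (2.3), it therefore suffices to show that $s^{1-\alpha}\Psi(s^\alpha)\in\mathcal E$ when $\Psi(s)$ is $-1$, $\pm s$, $s^2$ or $e^{-xs}-1$. The first three cases give $-s^{1-\alpha}$, $\pm s$ and $s^{1+\alpha}$, which lie in $\mathcal E$.

For the last case, let $p_y$ be the stable density with Laplace transform $e^{-ys^\alpha}$. Then
$$s^{1-\alpha}(1-e^{-xs^\alpha})=s\int_0^\infty e^{-sz}w(z)\,dz,\qquad w(z)=\int_0^xp_y(z)\,dy.$$
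By scaling, $w(z)=z^{\alpha-1}\int_0^{xz^{-\alpha}}p_y(1)\,dy$, which is nonincreasing. So the left side is a Bernstein function, and its negative belongs to $\mathcal E$. $\square$

## Appendix E: Proof of Proposition 5

Write $f=C\lambda^{\beta-1}g$ as in Table 1. We have $g(0+)=1$ and $g(\lambda)\asymp\lambda^{-a}$ at infinity. So $f$ can be normalized when $a>\beta$, and it is self-decomposable by Proposition 4.

*Part (a).* We use [4, Theorem 4.1.1]: a GGC with left endpoint $0$ and total Thorin mass $\beta\in(0,\infty)$ has density $\lambda^{\beta-1}$ times a CM function. If $f$ were a GGC, its total Thorin mass would be $\lim_{t\to\infty}tE_t[\lambda]=\beta$. Then $g$ would be the Laplace transform of a probability law. That law would have variance
$$(\log g)''(0+)=\lim_{\lambda\downarrow0}a\lambda^{-2}e^{-1/\lambda}=0.$$
So $g$ would be an exponential function, which it is not.

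*Part (b).* If $\beta>2$, then $f(\lambda)/\lambda\to0$ as $\lambda\downarrow0$. A log-convex density on $(0,\infty)$ is nonincreasing. For a mixture of gamma laws of shape 2, $f(\lambda)/\lambda$ is nonincreasing. Both are therefore impossible.

*Part (c).* Here $f\propto f_*^N$, where $f_*'/f_*=\Psi_*(1/\lambda)$ and $\Psi_*(s)=s+2(e^{-s}-1)$. The function $f_*$ is bounded and square integrable. Let $L_N$ be the Laplace transform of $f$. Convergence of $L^N$ norms to the supremum norm gives
$$-\frac1N\log L_N(Nt)\to P(t)=\log\sup_\lambda f_*(\lambda)-\log\sup_\lambda e^{-t\lambda}f_*(\lambda).$$
For $t>0$, the last supremum is attained only at $\lambda=1/\Phi(t)$, where $\Phi(t)$ is the positive root of $\Psi_*(s)=t$. Hence $P'=1/\Phi$.

Suppose that the Lévy density were CM for arbitrarily large $N$. Then $P$ would be a pointwise limit of complete Bernstein functions. It would be one itself, and so would extend analytically to $\mathbb C\setminus(-\infty,0]$ [13, Chapters 6 and 7].

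Let $T(z)=\sum_{n\ge1}n^{n-1}z^n/n!$. This series solves $T=ze^T$ on $|z|<1/e$, and $T(z)\to1$ as $z\uparrow1/e$. We have
$$\Phi(t)=t+2-T(2e^{-t-2}),\qquad\Phi'(t)=\frac1{1-T(2e^{-t-2})}.$$
These formulas continue $\Phi$ to the half-plane $\operatorname{Re}t>\log2-1$, and the identity $P'\Phi=1$ persists in its upper half.

Take $t=x+2\pi i$ and let $x\downarrow\log2-1$. Then $\Phi(t)\to\log2+2\pi i$ and $\Phi'(t)\to\infty$. So $P''=-\Phi'/\Phi^2$ is unbounded near a nonreal point, which contradicts the analyticity of $P$. $\square$
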